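# Power-Law Slowing Down at the Consensus Transition of Always-Stay Majority Dynamics in Degree Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majority dynamics on random regular graphs changes its type of attractor at sharp values of the initial magnetization. Simulations accompanying the backtracking dynamical cavity method suggested that transients remain logarithmic in the system size $n$ at these transitions, and it was conjectured that no length between logarithmic and exponential occurs. We show that this fails for the synchronous rule with always-stay tie-breaking on random 4-regular graphs. If the initial magnetization $m_n$ tends to the consensus threshold $m_c$, then with high probability the transient has length $n^{o(1)}\min\{|m_n-m_c|^{-1},n^{1/3}\}$. At $m_c$, the entropy of the configurations that reach the all-plus state within $p$ steps falls short of the full entropy by $p^{-3+o(1)}$. On the infinite 4-regular tree the transition is continuous, with order parameter exponent 2. The proofs use no replica symmetric assumption.

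## I. Introduction

The backtracking dynamical cavity method (BDCM) of Behrens, Hudcová and Zdeborová [1] counts the initial configurations that enter an attractor within $p$ steps. It is useful when a small $p$ already captures most of the entropy. For majority rules, the authors observed transients logarithmic in the system size, and they located dynamical phase transitions by the peaks of the transient length. They also noted that the method converges more slowly near these transitions. This raises two questions about the transition point itself.

*Question 1:* How high is the peak of the transient length on a random regular graph with $n$ vertices?

*Question 2:* At the transition, how much entropy is still missing after backtracking $p$ steps from the homogeneous attractor?

In [1] the divergence at the peak is described as logarithmic. The sequel [2] reports that the slowing down of these majority rules stays within $O(\log n)$. It also conjectures that transients between logarithmic and exponential length do not occur in a class of systems that contains them.

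We answer both questions for one of the four transitions in [1], that of the always-stay rule in degree four (rule 00+11 in [2]). The peak has height $n^{1/3+o(1)}$ and width $n^{-1/3+o(1)}$ (Theorem 1), so the conjecture fails at the transition. On the tree, the critical minority density decays as $t^{-2+o(1)}$ (Theorem 2). The missing entropy is $p^{-3+o(1)}$ (Theorem 3). Other degrees and tie-breaking rules are not covered.

Kanoria and Montanari [3] bounded consensus thresholds on trees. For the present rule, Benjamini et al. [4] proved that there is no consensus when $|m|<1/3$. Damron and Sen [5] proved continuity of the transition for asynchronous dynamics on the 3-regular tree, and stabilization times on finite trees were studied in [6]. We know of no earlier proof of critical exponents for majority dynamics on regular trees or random regular graphs.

Polynomial slowing down is known for $k$-core stripping [7, 8], and $n^{1/3}$ is the order of the diameter of a critical random graph [9]. Those results start from independent edges and only delete vertices. In majority dynamics spins flip in both directions, and the critical structure is produced by the dynamics at a threshold with no known formula. Most of our work is to show that this structure is, at a coarser scale, a near-critical random graph with given degrees.

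## II. Setting and Notation

On a 4-regular graph, the spins $x_v^t\in\{-1,+1\}$ evolve by
$$x_v^{t+1}=\operatorname{sign}\Big(x_v^t+\sum_{u\in\partial v}x_u^t\Big),\qquad t\ge0 .$$
The *transient length* on a finite graph is $T=\min\{t:\mathbf x^{t+2}=\mathbf x^t\}$. We write $M_t$ for the set of minus vertices at time $t$, and also for the subgraph it induces. A vertex *drops* at time $t$ if it lies in $M_t\setminus M_{t-1}$. Three facts follow directly from the rule.

- **(F1)** Enlarging $M_0$ can only enlarge $M_t$.
- **(F2)** A vertex that agrees with two neighbours keeps its spin. A vertex of $M_t$ has at least two neighbours in $M_{t-1}$, and at least three if it drops at time $t$.
- **(F3)** If a vertex drops at time $t\ge2$, then a neighbour drops at time $t-1$. Indeed, it had at most two minus neighbours at time $t-2$.

On the 4-regular tree with root $o$, the initial spins are independent and minus with probability $q=(1-m)/2$. The *consensus threshold* $m_c$ is the infimum of those $m$ for which almost surely every spin is eventually plus. The simulations in [1] place the transition at $0.46(1)$.

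An event is *increasing* if it is preserved by enlarging $M_0$. By Harris's inequality, increasing events are positively correlated, and so are their complements. Trajectories up to time $t$ are independent on sets at mutual distances greater than $2t$.

A *branch* is a rooted component obtained by deleting an edge of the tree. The other endpoint of that edge is its *parent*. In a *pinned* branch the parent is held at minus forever. By monotonicity, pinning can only enlarge the minus set of a branch.

"With high probability" (whp) means with probability tending to one. For random quantities, $n^{o(1)}$ denotes a factor that lies whp between $n^{-\eta}$ and $n^{\eta}$ for each fixed $\eta>0$. The letters $c,C$ denote positive constants.

## III. Reduction to a Branching Process

*General idea.* When no vertex drops, the dynamics removes the leaves and isolated vertices of $M_t$. We first show that, near the threshold, drops die out faster than exponentially. The minus set at an early time $S$ therefore decides the outcome. We then cut this set at edges that have been minus throughout, which splits it into small independent pieces.

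*Frozen vertices.* A vertex of a branch is *anchored* if it starts an infinite downward path that is plus at time 1. It is *frozen* if it is plus at time 1 and has at least two anchored children. By (F2), a frozen vertex is plus at all times $t\ge1$.

Given a path, choose for each of its vertices two neighbours off the path, never a pinned one, and regard them as roots of branches. The path vertex is *exposed* unless both are frozen. A vertex that drops at a time $t\ge2$ must be exposed. Exposure depends only on the initial spins of the vertex and its two branches, so it is independent along the path.

**Lemma 1.** *For $q\le0.28$, a vertex is exposed with probability at most $0.315$.*

This is computed in Appendix A. What matters is that $0.315<1/3$.

*Drops cannot stay confined.* The next lemma localizes the energy argument of Goles and Olivos [10]. It applies to any simple 4-regular graph and to pinned branches.

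**Lemma 2.** *Let $1\le s\le t$ and let $v$ drop at time $t$. Let $V$ be the component of $v$ in the set of vertices that drop during $[s,t]$. Then $V$ contains a cycle or $|V|\ge(t-s)/25$.*

*Proof.* Suppose $V$ is a tree with $k<(t-s)/25$ vertices. At most $4k$ edges meet $V$. The spins on its outer boundary $\partial V$ are nondecreasing during $[s-1,t]$.

Consider the ordered pairs $(u,w)$ of equal or adjacent vertices with at least one member in $V$. Let $E_j\le9k$ count those with $x_u^j\ne x_w^{j+1}$. The set of pairs is symmetric, so
$$E_j-E_{j-1}=\sum_{(u,w)}\Big(\mathbf 1[x_u^j\ne x_w^{j+1}]-\mathbf 1[x_u^j\ne x_w^{j-1}]\Big).$$
Only vertices $w$ with $x_w^{j+1}\neq x_w^{j-1}$ contribute. Each such $w\in V$ contributes at most $-1$. Each $w\in\partial V$ makes such a change for at most two $j\in[s,t-1]$, and the boundary contributes at most $8k$ in total. Hence there are at most $17k$ such changes in $V$ and $8k$ in $\partial V$. For some $j\in[s,t-1]$ we therefore have $\mathbf x^{j+1}=\mathbf x^{j-1}$ on $V\cup\partial V$.

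No boundary vertex flips at time $j$, while by (F3) some vertex of $V$ does. Every such vertex flips twice in a row, which forces at least two of its neighbours to flip at time $j$. So $V$ has a nonempty subgraph of minimum degree at least two, a contradiction. ∎

Apply the lemma with $s=2$ on the tree or on a pinned branch. If the root drops at a time $\ge t$, it starts a path of $\ell(t)$ exposed vertices, where $\ell(t)\to\infty$. By Lemma 1, uniformly in $q\le0.28$,
$$\mathbb P(\text{the root drops at some time}\ge t)\le\kappa_t:=4\cdot0.945^{\ell(t)}\longrightarrow0. \tag{1}$$
In particular the root spin converges almost surely.

*Long minus paths.* Let $c_t(\ell)$ be the probability that a given path of $\ell$ vertices lies in $M_t$. Harris's inequality and independence give
$$c_t(k+\ell+2t)\le c_t(k)c_t(\ell)\le c_t(k+\ell).$$
So $\lambda_t=\lim_\ell c_t(\ell)^{1/\ell}$ exists and
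$$\lambda_t^{\ell+2t}\le c_t(\ell)\le\lambda_t^{\ell}. \tag{2}$$
By (F2), $c_{t+1}(\ell)\ge c_t(\ell+2)$. Thus $\lambda_t$ is nondecreasing in $t$, from $\lambda_0=q$ to a limit $\lambda_\infty$. For $q\le q'$,
$$\lambda_t(q)^{\log q'/\log q}\le\lambda_t(q')\le(q'/q)^{3^t}\lambda_t(q). \tag{3}$$
The right inequality holds because the event depends on $3^t\ell+O_t(1)$ spins. The left one holds because $\log\mathbb P_q(A)/\log q$ is nonincreasing in $q$ for any increasing event $A$ depending on finitely many spins [11, Theorem 2.38].

We also need a second moment bound, as in [12]. Let $X$ count the paths of $s$ vertices in $M_t$ that descend from the root of a given branch. Two paths sharing exactly $j$ vertices both lie in $M_t$ with probability at most $\lambda_t^{2s-j-2t}$. To see this, discard the $2t$ vertices of one path that follow the fork, and use (2). Now apply $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$ on both sides of an edge at $o$. Harris's inequality and (F2) give
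$$\mathbb P(o\in M_s)\ge \frac{q^{12t}}{9}\Big(\sum_{j=1}^s(3\lambda_t)^{-j}\Big)^{-2},\qquad s\ge t\ge1. \tag{4}$$

*The threshold.* Put $q_c=\sup\{q:\lambda_\infty(q)\le1/3\}$. Each $\lambda_t$ is continuous by (3), so $\lambda_\infty(q_c)\le1/3$. Appendix A shows that $0.1\le q_c<0.28$. Let $b_t(q)$ be the probability that the root of a pinned branch is minus at some time $\ge t$.

**Lemma 3.** *We have $m_c=1-2q_c$, and $b_t(q)\to0$ as $(t,q)\to(\infty,q_c)$.*

*Proof.* If $q>q_c$, then $3\lambda_t>1$ for some $t$, and (4) rules out consensus.

Let $q\le q_c$, and suppose that with positive probability the root of a pinned branch is minus from some fixed time $t_0$ on. An initially minus downward path of $t_0+1$ vertices keeps it minus until $t_0$. By Harris's inequality, it is then minus at all times with positive probability. Joining four such branches at an initially minus $o$, we find that $o$ and its neighbours stay minus forever with probability $a>0$.

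Let $M_\infty$ be the limiting minus set, which exists by (1). It has minimum degree at least two. Let $n_\ell$ be the expected number of its paths with $\ell\ge2$ vertices that start at $o$. By (2), $n_\ell\le4\cdot3^{\ell-2}3^{-\ell}$. On the other hand, every path can be reversed by an automorphism, so summing over these paths gives
$$n_{\ell+1}-n_\ell=\mathbb E\sum_\gamma\big(\deg_{M_\infty}(\text{end of }\gamma)-2\big)=\mathbb E\sum_\gamma\big(\deg_{M_\infty}(o)-2\big)\ge a .$$
This is a contradiction. Hence $b_t(q)\to0$ for $q\le q_c$, which implies consensus.

Finally, (1) and continuity of finite-time probabilities give $\limsup_{q\to q_c}b_t(q)\le b_t(q_c)+\kappa_t$. Since $b_t$ is nonincreasing in $t$, the joint limit follows. ∎

*Drops die out superexponentially.* Let $\delta_t(q)$ be the probability that $o$ drops at time $t$.

**Lemma 4.** *(a) For every $A$, we have $\delta_t(q)\le e^{-At}$ whenever $t\ge t_0(A)$ and $|q-q_c|\le\varepsilon(A)$, where $\varepsilon(A)>0$.*

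*(b) On a uniform random 4-regular graph, start from a uniform set of $q_nn$ minus vertices, where $q_n\to q_c$. For each fixed $\eta>0$, whp no vertex drops at any time $\ge\eta\log n$.*

*Proof.* Let $t$ be large, and put $s=\lceil t/2\rceil$, $k=\lfloor t/60\rfloor$ and $b=b_{s-1}(q)$. Suppose $v$ drops at time $t$. By Lemma 2, some set $U$ of vertices that drop during $[s,t]$ induces either a $k$-vertex tree containing $v$ or a cycle of length at most $k$. A vertex of degree at most two in $U$ has a neighbour outside $U$ that is minus at some time in $[s-1,t-1]$.

(a) There are at most $(4e)^k\le11^k$ choices of $U$, and at least $k/2$ of its vertices have degree at most two. Pinning the disjoint branches attached to $U$ gives $\delta_t\le11^k(3b)^{k/2}$. Now use Lemma 3.

(b) By (F3), it suffices to consider $t=\lceil\eta\log n\rceil$ with $\eta$ small. Whp every ball of radius $2t$ has at most one cycle [13, Lemma 2.1]. The law of $j\le n^{1/3}$ initial spins is within a factor $1+O(j^2/n)$ of the product law.

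If $U$ is a tree, all but at most two of its outgoing edges lead to disjoint trees within distance $t$ of $U$. If $U$ is a cycle, all of them do. The expected number of $j$-cycles is $O(3^j)$ for $j\le k$. So a drop at time $t$ has probability at most
$$o(1)+Cn\,11^k(3b)^{k/2-2}+C\sum_{j\ge3}(6b)^j .$$
This tends to zero because $b\to0$ and $k$ is of order $\log n$. ∎

**Lemma 5.** *As $(t,q)\to(\infty,q_c)$ we have $\lambda_t(q)\to1/3$. For every $A$ and all large $t$,*
$$0\le 1/3-\lambda_t(q_c)\le e^{-At}.$$
*Moreover, for all $t$ and all $q$ near $q_c$,*
$$c|q-q_c|\le|\lambda_t(q)-\lambda_t(q_c)|\le C3^t|q-q_c| .$$

*Proof.* On a path in $M_t$, choose a maximal set of vertices that drop at time $t$ and have mutual distances greater than $2t$. The path vertices farther than $2t$ from this set lie in $M_{t-1}$. By independence and (2),
$$c_t(\ell)\le\sum_j\binom\ell j\delta_t^{\,j}\lambda_{t-1}^{\ell-j(4t+1)},\qquad\text{so}\qquad\lambda_t\le\lambda_{t-1}\big(1+\delta_tq^{-4t-1}\big).$$
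By Lemma 4(a), $\lambda_t\to\lambda_\infty$ uniformly near $q_c$, and superexponentially fast at $q_c$. Thus $\lambda_\infty$ is continuous at $q_c$, which forces $\lambda_\infty(q_c)=1/3$. The last claim follows from (3). ∎

*Steady edges.* For the rest of this section, $S$ is large and $q$ is near $q_c$. Constants do not depend on either, and $e^{O(S)}$ denotes a quantity between $e^{-CS}$ and $e^{CS}$.

An edge is *steady* if both endpoints are minus at all times $0,\dots,S$. This has probability $\sigma\ge q^{2S+2}$. The *blocks* are the components of $M_S$ after the steady edges are deleted. To show that blocks are small, we insert patterns in the manner of Kesten [14].

**Lemma 6.** *There is $\theta<1$ such that a given path of $\ell$ vertices lies in a block with probability at most $C(\theta/3)^\ell$.*

*Proof.* Call a vertex *settled* if it is minus at all times $1,\dots,S$. An unsettled path vertex in $M_S$ is exposed. By Lemma 1 and a Chernoff bound, there is $\rho>0$ such that the path lies in $M_S$ with fewer than $\rho\ell$ settled vertices with probability at most $0.32^\ell$.

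Let $E$ be the event that the path lies in a block and has at least $\rho\ell$ settled vertices. Divide it into intervals of $R=\lceil6/\rho\rceil$ vertices, the last possibly shorter. On $E$, at least $g=(\rho\ell/2-3)/R$ intervals contain four settled vertices.

Choose any set $J$ of such intervals. In each, let $v_1,v_2,v_3,v_4$ be the first four settled vertices, and set the initial spins from $v_2$ to $v_3$ to minus. By (F1), the path still lies in $M_S$, and $v_2,v_3$ are minus throughout $[0,S]$. By (F2), so is the segment between them, which therefore contains a steady edge.

The trajectories of $v_1$ and $v_4$ up to time $S$ are unchanged, and these vertices separate the modifications from the other intervals. So $J$ can be recovered as the set of intervals containing a steady edge. The preimages of a modified configuration have total probability at most $q^{-R|J|}$ times its own. Summing over $J$ with weights $q^{R|J|}$ gives
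$$\mathbb P(E)(1+q^R)^g\le c_S(\ell)\le\lambda_S^\ell .$$
Since $\lambda_S\to1/3$, the lemma follows. ∎

*The branching process.* The next step uses tree-graph bounds [15] and a renewal equation of Ornstein–Zernike type [16].

**Lemma 7.** *(a) The block $B$ of $o$, empty if $o\notin M_S$, satisfies $\mathbb E|B|^k\le e^{C_kS}$ for each $k$.*

*(b) Given a block and its steady edges, the blocks reached through these edges form independent Galton–Watson trees. Their offspring variable $\xi$, with mean $\nu$, satisfies*
$$\mathbb P(\xi=0)=e^{O(S)},\qquad\mathbb P(\xi\ge2)=e^{O(S)},\qquad|\nu-1|=e^{O(S)}|3\lambda_S-1| .$$

*Proof.* (a) Given $v_1,\dots,v_k$, let $\ell_j$ be the distance from $v_j$ to the subtree spanned by $o,v_1,\dots,v_{j-1}$. There are at most $2^k(1+\sum_j\ell_j)^k\,3^{\sum_j\ell_j}$ tuples with given distances. Discard the first $2S$ vertices of each connecting path. The remaining paths are independent, so the tuple lies in $B$ with probability at most $\prod_jC(\theta/3)^{\ell_j-2S}$. Sum over the $\ell_j$.

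(b) Let $W$ be the event that the root of a pinned branch is minus throughout $[0,S]$. By induction on time, an edge is steady exactly when $W$ holds on both sides. The event that a given set is a block with given steady edges is the intersection of the events $W$ in the branches beyond those edges with an event not involving these branches. Conditionally, they are thus independent pinned branches conditioned on $W$. Iterating gives the Galton–Watson property.

Let $v$ be the root of a pinned branch. Suppose that $v$, and a downward path of $S+1$ vertices from each child, are initially minus. Then $W$ holds, the block is $\{v\}$ and $\xi=3$.

Suppose instead that one downward path $v=v_0,\dots,v_S$ is initially minus, and that every other child of these vertices lies on an initially plus doubly infinite path in its own branch. The minus path then loses one vertex per step, so $W$ holds and $\xi=0$. Both events have probability $e^{O(S)}$, the second because plus percolation is supercritical.

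Now condition on $W$. Among edges whose upper endpoint is at distance $\ell-1$ from $v$, let $u_\ell$ be the expected number of steady ones joined to $v$ in $M_S$. Let $i_\ell$ be the expected number of steady ones leaving the block of $v$. With $u_0=1$, the branching property gives $u_\ell=\sum_{k=1}^\ell i_ku_{\ell-k}$. Harris's inequality and Lemma 6 give
$$\sigma3^\ell c_S(\ell)\le u_\ell\le\sigma^{-1}3^\ell c_S(\ell),\qquad i_\ell\le C\sigma^{-1}\theta^\ell .$$
Put $I(z)=\sum_\ell i_\ell z^\ell$. The series $\sum_\ell u_\ell z^\ell=1/(1-I(z))$ has radius of convergence $z_*=1/(3\lambda_S)$. Since $z_*<\theta^{-1/2}$, this point is inside the disc of convergence of $I$, so $I(z_*)=1$. Therefore $\nu-1=I(1)-I(z_*)$. Between these two points $i_1\le I'\le C/\sigma$, and $i_1=e^{O(S)}$ by the first construction above. ∎

## IV. Applications

### A. The transient at the transition

**Theorem 1.** *The threshold satisfies $0.44<m_c\le0.8$. Run the always-stay rule on a uniform random 4-regular graph with $n$ vertices, from a uniform configuration of magnetization $m_n\to m_c$. Then whp*
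$$T=n^{o(1)}\min\big\{|m_n-m_c|^{-1},\,n^{1/3}\big\}.$$

We use the following fact about the configuration model, in which prescribed half-edges are paired uniformly. It is proved in Appendix B. A *pendant tree* is a tree that forms one side of a bridge.

**Lemma 8.** *Consider a configuration model with $N\le4n$ half-edges, degrees $D_i\le\Delta=n^{o(1)}$, and $N_1=n^{1-o(1)}$ vertices of degree one. Put*
$$Q=\sum_iD_i(D_i-2),\qquad L=\min\{n/|Q|,\,n^{1/3}\}.$$
*For fixed $0<\eta<1/10$, the following hold whp.*

*(a) If $L\ge n^{2\eta}$, some tree component has diameter at least $Ln^{-2\eta}$ and avoids a prescribed set of at most $n^{o(1)}$ vertices.*

*(b) Every pendant tree has height at most $Ln^{4\eta}$.*

*Proof of Theorem 1.* The bounds on $m_c$ follow from Lemma 3 and Appendix A. By Lemmas 4(b) and 5, we can choose $S\to\infty$ with $S=o(\log n)$ such that $1/3-\lambda_S(q_c)\le1/n$ and whp no vertex drops from time $S$ on. Then $e^{O(S)}=n^{o(1)}$.

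*The block graph.* Generate the graph by a uniform pairing, counting neighbours with multiplicity in the update. It is simple with probability bounded away from zero, so whp statements transfer to the uniform simple graph.

Any re-pairing of the half-edges of steady edges leaves all trajectories up to time $S$ unchanged, because each of these half-edges still receives a minus at every step. Given $\mathbf x^0$ and the non-steady edges, the steady half-edges are therefore paired uniformly. Contracting each block to a vertex gives exactly a configuration model $\Gamma$. Contraction of subcritical pieces is a familiar device for critical random graphs [17].

*Its degrees.* Fix a small $\eta>0$. Reveal the block of a given vertex together with its $(S+1)$-neighbourhood, stopping if the block exceeds $n^\eta$ vertices. This reveals at most $n^{\eta+o(1)}$ vertices. For one or two starting vertices, the exploration can be coupled to independent trees with failure probability at most $n^{-1+2\eta+o(1)}$.

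Call a block *bad* if it has a cycle or more than $n^\eta$ vertices. By the coupling, Lemma 7(a) and Markov's inequality, whp at most $n^{3\eta}$ vertices lie in bad blocks. These blocks contribute $O(n^{6\eta})$ to $Q$.

The rest of $Q$ is a sum over the $4n$ half-edges. A steady half-edge of a non-bad block of degree $D$ contributes $D-2$, and any other contributes zero. Each term is bounded by $4n^\eta$. By the coupling it has mean $\sigma(\nu-1)+O(n^{-1+4\eta})$, and terms at distinct vertices have covariance $O(n^{-1+5\eta})$. The same argument applies to $N_1$. Since $\eta$ is arbitrary, Chebyshev's inequality gives, whp,
$$Q=4n\sigma(\nu-1)+O(n^{1/2+o(1)}),\qquad N_1=4n\sigma\,\mathbb P(\xi=0)+O(n^{1/2+o(1)}).$$
Moreover, the largest block has size $h=n^{o(1)}$, and at most $n^{o(1)}$ blocks contain cycles. By Lemmas 5 and 7, the hypotheses of Lemma 8 hold, with
$$L=n^{o(1)}\min\{|m_n-m_c|^{-1},n^{1/3}\}.$$

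*Leaf removal.* From time $S$ on, each step deletes the vertices of degree at most one from the minus set. By Lemma 8(a), applied so as to avoid the blocks with cycles, $M_S$ has a tree component of diameter at least $Ln^{-2\eta}$. Hence $T\ge Ln^{-2\eta}/2$. When $L<n^{2\eta}$ we only need $T\ge1$, and an acyclic block of degree one supplies a leaf.

Conversely, a vertex deleted in round $r$ heads a path of $r$ vertices deleted in rounds $r,r-1,\dots,1$. Every edge of this path is a bridge of $M_S$ with a tree below it. Among any $h$ consecutive edges, one is steady. So $\Gamma$ has a pendant tree of height at least $r/h-3$ whenever this number is positive. Lemma 8(b) gives $T\le S+h(Ln^{4\eta}+3)$. ∎

### B. The minority density

**Theorem 2.** *For the always-stay rule on the 4-regular tree, as $t\to\infty$ and $m\to m_c$ with $m\le m_c$,*
$$\mathbb P(x_o^t=-1)=\big(t^{-1}+m_c-m\big)^{2+o(1)} .$$
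*In particular, the final minority density is $(m_c-m)^{2+o(1)}$ as $m\uparrow m_c$.*

For large $p$, Lemmas 4(a) and 5 allow us to choose $S=S(p)\to\infty$ with $S=o(\log p)$ and
$$\tfrac13-\lambda_S(q_c)\le p^{-2},\qquad\sum_{t>S}100^t\delta_t(q)\le p^{-9}\quad\text{for }0\le q-q_c\le1/p. \tag{5}$$
Let $\mathcal D$ be the event that some path of at most $p$ vertices from $o$ ends at a vertex that drops after time $S$, and has all its other vertices in $M_S$.

**Lemma 9.** *Fix $\eta>0$. Uniformly for $0\le q-q_c\le p^{-1-\eta}$, we have $\mathbb P(\mathcal D)=O(p^{-8})$ and*
$$\mathbb P(o\in M_t\text{ for some }t\ge p/2)\le p^{-2+o(1)} .$$

*Proof.* By (5) and Lemmas 5 and 7, both $3\lambda_S$ and $\nu$ equal $1+o(1/p)$. For a drop at time $t$, discard the preceding $2t$ vertices of the path. Since $\lambda_S\ge0.1$,
$$\mathbb P(\mathcal D)\le\sum_{j\le p}\sum_{t>S}4\cdot3^j\lambda_S^{j-1-2t}\delta_t=O(p^{-8}).$$

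Suppose $o\in M_t$ with $t\ge p/2$. By (F2), there is a path $(v_i)_{|i|\le p/3}$ with $v_0=o$ and $v_i\in M_{t-|i|}$. Outside $\mathcal D$, this path lies in $M_S$.

Fix a small $\zeta>0$ and put $k=\lfloor p^{1-2\zeta}\rfloor$. By Lemma 7, except with probability smaller than any power of $1/p$, the block of $o$ and all blocks within $k+1$ generations of it have at most $p^\zeta$ vertices. The path then forces two of at most $4p^\zeta$ independent Galton–Watson trees to survive for $k$ generations.

Their survival probabilities satisfy $z_{j+1}\le\nu z_j-\mathbb P(\xi\ge2)z_j^2$. Taking reciprocals gives $z_k\le p^{o(1)}/k$. The total probability is at most $p^{-2+6\zeta+o(1)}$, and $\zeta$ is arbitrary. ∎

*Proof of Theorem 2.* Put $r=1/t+q-q_c$. For the upper bound, use Lemma 9 with $p=\lfloor r^{-1/(1+\eta)}\rfloor$ and let $\eta\to0$.

For the lower bound, take $p=\lfloor1/r\rfloor$. By (4), it suffices to show that $\sum_{j\le t}(3\lambda_S)^{-j}=O(1/r)$. If $q-q_c\ge1/t$, this holds because $3\lambda_S\ge1+cr$, by (5) and Lemma 5. Otherwise it holds because $t\le2/r$ and $3\lambda_S\ge1-3p^{-2}$. ∎

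### C. The entropy of backtracking attractors

Let $Z_p$ count the configurations with $\lfloor q_cn\rfloor$ minus spins that reach the all-plus state within $p$ steps. In the language of [1], these are the homogeneous $(p/1)$ backtracking attractors at initial magnetization $m_c$. The full entropy at this magnetization is $H=-q_c\log q_c-(1-q_c)\log(1-q_c)$.

**Theorem 3.** *Consider the always-stay rule on any sequence of 4-regular graphs with $n$ vertices and $o(n)$ cycles of each fixed length. As $p\to\infty$, both the lower and the upper limit in $n$ of*
$$H-\tfrac1n\log Z_p$$
*equal $p^{-3+o(1)}$.*

*Proof.* Choose $S$ as in (5). We work with independent initial spins and then fix their number.

*Lower bound on the missing entropy.* Take $q=q_c$ and $\ell=2p+1$. Consider the paths $\gamma$ of $\ell$ vertices whose $3\ell$-neighbourhood is a tree, and let $A_\gamma=\{\gamma\subseteq M_S\}$. By (F2), each $A_\gamma$ implies $M_p\ne\emptyset$. By (2) and (5),
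$$\mu:=\sum_\gamma\mathbb P(A_\gamma)=np^{o(1)}.$$
Let $\bar\mu$ be the sum of $\mathbb P(A_\gamma\cap A_{\gamma'})$ over ordered pairs at distance at most $2S$, including equal pairs. All other pairs are independent. Janson's inequality for general increasing events [18, Theorem 1] says that no $A_\gamma$ occurs with probability at most $\exp(-\mu^2/2\bar\mu)$.

Fix $\gamma$. At most $C\ell^23^{\ell-j}$ paths share exactly $j\ge1$ vertices with it. Discarding $2S$ vertices after each fork bounds the joint probability by $\lambda_S^{2\ell-j-4S}$. At most $C\ell^23^{\ell+2S}$ disjoint paths lie within distance $2S$ of $\gamma$. Discarding their $4S+1$ vertices around the point nearest to $\gamma$ gives the bound $\lambda_S^{2\ell-4S-1}$.

Summing over $j$ and $\gamma$, we get $\bar\mu\le np^{3+o(1)}$. Hence $\mathbb P(M_p=\emptyset)\le\exp(-np^{-3+o(1)})$. Conditioning on exactly $\lfloor q_cn\rfloor$ minus spins costs only a polynomial factor in $n$.

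*Upper bound on the missing entropy.* Take $q=q_c+p^{-5/4}$. Mark the $o(n)$ vertices whose $2p$-ball is not a tree, and mark every other vertex independently with probability $a=(\log p)^2/p$. Define increasing events $A_v$ as follows.

- For marked $v$, the event is that $v$ is minus at some time in $[p/2,p]$.
- For unmarked $v$, the event is that there is a non-backtracking walk $v=v_0,\dots,v_{\lfloor p/2\rfloor}$ of unmarked vertices with $v_i\in M_{p-i}$.

By (F2), $M_p=\emptyset$ if no $A_v$ occurs.

If the $2p$-ball of $v$ is a tree, we may compute on the infinite tree with $o=v$. Outside $\mathcal D$ such a walk lies in $M_S$, and the expected number of paths of this length from $v$ in $M_S$ is $O(1)$. Averaging over the marks, Lemma 9 gives
$$\mathbb P(A_v)\le ap^{-2+o(1)}+O(p^{-8})+C(1-a)^{p/2}\le p^{-3+o(1)} .$$
Also $\mathbb P(A_v)\le1/2$ for every choice of marks. For the remaining $o(n)$ vertices, $1-\mathbb P(A_v)$ is bounded below in terms of $p$. Fix marks that do at least as well as the average. Harris's inequality gives
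$$\mathbb P(M_p=\emptyset)\ge\prod_v\big(1-\mathbb P(A_v)\big)\ge\exp\big(-np^{-3+o(1)}-o(n)\big).$$
The probability of fewer than $q_cn$ minus spins is at most $\exp(-2np^{-5/2})$, which is negligible in comparison. By (F1), the conditional probability of $M_p=\emptyset$ is nonincreasing in the number of minus spins. So the same lower bound holds with exactly $\lfloor q_cn\rfloor$ of them. ∎

## V. Conclusion

At the consensus transition of the always-stay rule in degree four, both the transient and the convergence of the backtracking entropy follow power laws. The two exponents fit together, since the total missing entropy $np^{-3}$ is of order one at $p=n^{1/3}$. Capturing all but $\varepsilon$ of the entropy per vertex from the all-plus attractor requires depth $\varepsilon^{-1/3+o(1)}$. By Theorem 1, the power of $n$ disappears when $m_n$ approaches $m_c$ more slowly than every power of $1/n$. This may explain why simulations on a fixed grid of magnetizations suggested a logarithm.

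Our results determine exponents but not constants or limit laws. The other three transitions in [1] remain open. The always-change rule is not monotone. In degree five the stable sets are not paths, and the analogy with $k$-core pruning [7, 8] suggests different exponents.

## Appendix A: Numerical bounds

*Proof of Lemma 1.* By (F1), take $q=0.28$. The probabilities of $k=0,1,2,3$ initially minus children are
$$\pi_k=0.373248,\quad0.435456,\quad0.169344,\quad0.021952 .$$
Let a vertex have initial spin $s$ and its parent initial spin $a$, and let $j$ be the number of pluses among $s,a$. The vertex is plus at time 1 exactly when $k\le j$. Truncating the downward paths shows that the conditional probabilities $u_{sa}$ of not being anchored form the least nonnegative solution of
$$u_{sa}=\sum_{k>j}\pi_k+\sum_{k\le j}\pi_k\,u_{+s}^{3-k}u_{-s}^k .$$
The first two rows of the table show that $\bar u$ is a supersolution, so $u\le\bar u$.

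| $(s,a)$ | $++$ | $+-$ | $-+$ | $--$ |
|---|---|---|---|---|
| $\bar u_{sa}$ | 0.023 | 0.192 | 0.205 | 0.630 |
| right side at $\bar u$, at most | 0.0222 | 0.1914 | 0.2041 | 0.6294 |
| $f_{sa}$, at most | 0.036 | 0.197 | 0.329 | 0.663 |

The conditional probability of not being frozen is $f_{sa}=\sum_{k>j}\pi_k+\sum_{k\le j}\pi_kg_{sk}$. Here $g_{sk}$ is the probability that at least two children are not anchored when $k$ are initially minus. From $\bar u$ we get
$$g_{+0}\le0.0016,\quad g_{+1}\le0.0098,\quad g_{+2}\le0.0496,\quad g_{-0}\le0.0965,\quad g_{-1}\le0.2324,$$
which gives the last row. Averaging over $s$, a vertex is frozen with probability at least $0.881$ if $a=+$, and at least $0.672$ if $a=-$. The probability of exposure is thus at most
$$1-0.72\cdot0.881^2-0.28\cdot0.672^2<0.315 .\qquad∎$$

*The bound $q_c\ge0.1$.* At $q=0.1$, the root of a branch starts an initially plus infinite downward path with probability at least $0.89$, because $0.9(1-0.11^3)>0.89$. An initially plus vertex with two such side branches is plus forever. Hence $c_t(\ell)\le(1-0.9\cdot0.89^2)^\ell<3^{-\ell}$ for all $t$.

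*The bound $q_c<0.28$.* Take $q=0.28$. Consider initial patterns on a path made of runs of at least two minuses, separated by single pluses. Require an initially minus side neighbour at each plus and at both ends of each run. Each requirement has probability $y=1-0.72^2$, and the whole path is then minus at time 1. Give each vertex a weight 3. One plus followed by a run then has total weight
$$\sum_{k\ge2}3^{k+1}(1-q)q^ky^3=2.16\cdot4.41\cdot0.4816^3>1.06 .$$
Concatenating such pieces shows that $\sum_\ell3^\ell c_1(\ell)z^\ell$ diverges for some $z<1$. So $\lambda_1(0.28)>1/3$, and continuity gives $q_c<0.28$.

## Appendix B: Proof of Lemma 8

We use the standard exploration walk [19, 20] and bound heights by sums of its reciprocals, as in [21]. Vertices of degree zero are ignored. In a breadth-first exploration, each step pairs the oldest active half-edge. If its partner belongs to a new vertex of degree $D$, the number $Y$ of active half-edges changes by $D-2$. Otherwise the step is a *collision*.

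*Part (a).* Explore the components in turn, starting each at the vertex of a uniform unpaired half-edge. Let $W_k$ be the sum of $D-2$ over the first $k$ vertices found, and put $K=\lfloor(Ln^{-\eta})^2\rfloor$.

The vertices appear in size-biased order. For $k\le K$, the increments of $W$ are bounded by $\Delta$. Their conditional means are $O((|Q|+K\Delta^2)/N)$, which is at most $n^{o(1)}/L$. Their conditional variances are $(1+o(1))s^2$, where
$$s^2=\frac1N\sum_iD_i(D_i-2)^2\in[N_1/N,\Delta^2].$$
By the martingale functional central limit theorem, $W_{\lfloor Ku\rfloor}/(s\sqrt K)$ converges to Brownian motion on $[0,1]$.

Before any collision, the $j$th component ends when $W$ first reaches $-2j$. So whp $Y\le\sqrt K\,n^{o(1)}$ during this period. The chance of a collision is then at most $o(1)+K^{3/2}n^{-1+o(1)}=o(1)$. The chance of meeting a prescribed vertex is at most $Kn^{-1+o(1)}=o(1)$.

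Brownian motion almost surely has an excursion above its running minimum that is followed by strictly lower values before time 1. Hence whp some completed component has at least $K/\log n$ vertices. It is a tree, and each of its levels has at most $\sqrt K\,n^{o(1)}$ vertices. Its diameter is therefore at least $\sqrt K\,n^{-o(1)}\ge Ln^{-2\eta}$.

*Part (b).* Start from a single active half-edge, so $Y_0=1$, and regard its vertex as discovered. Stop at the time $\tau$ when $Y$ reaches zero, a collision occurs, or $n^{1-\eta/2}$ steps have been made. At a collision leave $Y$ unchanged.

While a level of $z$ vertices is being discovered, $Y\le\Delta z$. So the number of completed levels is at most $\Delta\Sigma$, where $\Sigma=\sum_{k<\tau}1/Y_k$. It suffices to show that, with probability $1-o(1/n)$, we have $\Sigma\le Ln^{3\eta+o(1)}$ and the step limit is not reached. A union bound over half-edges then finishes the proof.

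Step $k$ is a collision with conditional probability at least $(Y_k-1)/N$. With the required probability, therefore,
$$\sum_{k<\tau}Y_k\le n^{1+o(1)}. \tag{6}$$
The drift of $Y$ is $Q_k/(N-2k-1)$, where $Q_k$ sums $D(D-2)$ over undiscovered vertices. Since $D(D-2)\ge\max\{-1,2(D-2)\}$ and $Y_k\ge1$ for $k<\tau$,
$$Q-(k+1)\Delta^2\le Q_k\le Q+1. \tag{7}$$
Put $a=N_1/(2N)$ and $w=aNL/(128n)=Ln^{o(1)}$. Each step equals $-1$ with probability at least $a$, and the drift is at most $4n/(NL)=a/(32w)$.

*Steps with $Y_k\le w$.* For integers $y\ge1$ and $j\ge-1$,
$$\sqrt{y+j}\le\sqrt y+\frac{j}{2\sqrt y}-\frac{\mathbf 1[j=-1]}{8y^{3/2}} .$$
So $\sqrt Y$ has drift at most $-a/(16Y^{3/2})$ while $Y\le4w$. Start from $Y\le w$ and run until $Y>4w$ or time $\tau$. By optional stopping, the first outcome has probability at most $1/2$, and the expected sum of $1/Y$ is at most $32w/a$.

From any history, the expected remaining contribution to $\Sigma$ of steps with $Y\le w$ is thus at most $64w/a$. Iterating Markov's inequality, their total is at most $(128w/a+1)\log^2n=Ln^{o(1)}$ with probability $1-o(1/n)$.

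*The other steps, when $L\ge n^{1/3-\eta}$.* By (6), they contribute at most $n^{1+o(1)}/w^2\le Ln^{3\eta+o(1)}$. By Cauchy–Schwarz, $\tau^2\le\Sigma\sum_{k<\tau}Y_k\le n^{4/3+3\eta+o(1)}$, so the step limit is not reached.

*The other steps, when $L<n^{1/3-\eta}$.* Now $|Q|=n/L>n^{2/3+\eta}$. Put $k_0=L^2\Delta^2\log^4n$ and $k_1=|Q|n^{-\eta}$. Then $k_0=o(k_1)$, and $k_1$ is below the step limit. By (7) and Azuma's inequality, with probability $1-o(1/n)$,
$$Y_k=(1+o(1))\,kQ/N\qquad\text{for }k_0\le k\le\min(\tau,k_1).$$
If $Q<0$, this forces $\tau\le k_0$. If $Q>0$, it forces $\tau\le k_1$, since otherwise $\sum_{k<\tau}Y_k\ge ck_1^2Q/N\ge cn^{1+\eta}$, contrary to (6). The steps after $k_0$ contribute $O(L\log n)$ to $\Sigma$. The earlier steps with $Y_k>w$ contribute $O(k_0/w)=Ln^{o(1)}$. ∎
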